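# Rewriting recursive aggregates without multiplying loop formulas: back to counting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Answer set solvers discard a non-stable model by finding an unfounded set, whose loop formula usually discards other models too. The least number of loop formulas that discard all non-stable models is thus a basic cost of a program. This paper asks what happens to that number when aggregates are rewritten. The rewriting into monotone aggregates of Alviano, Faber, and Gebser can raise it from $1$ to $2^n$, on programs with $O(n)$ rules and one aggregate. The increase is avoidable. For the common aggregation functions, a polynomial, faithful, and modular rewriting is given that preserves the number exactly, and whose only aggregates are monotone counts. Here modular means rule by rule with private auxiliary atoms, and no such rewriting achieves a smaller number on any program. Counts cannot be eliminated in turn: every polynomial modular rewriting into aggregate-free programs raises the number from $1$ to an exponential on some programs. This is proved directly for short rule heads, and derived from a recent lower bound in communication complexity for arbitrary heads.

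## 1 Introduction

In answer set programming (ASP), the solutions of a problem are represented by the stable models of a logic program. Many solvers search among the classical models of the program and test each candidate for stability. A failed test returns an *unfounded set*, and the *loop formula* of this set excludes every candidate that fails for the same reason (Lin and Zhao 2004; Lee 2005). Let $\ell(\Pi)$ be the least number of loop formulas that exclude all non-stable models of a program $\Pi$. A solver that excludes these models only through loop formulas, or their consequences, has to use at least $\ell(\Pi)$ different sets, whatever its heuristics are.

Programs with aggregates are normally rewritten before a solver sees them. Alviano, Faber, and Gebser (2015) gave a polynomial, faithful, and modular translation of recursive SUM, AVG, MIN, MAX, COUNT, EVEN, and ODD aggregates into monotone sums and disjunction. It was adopted in version 4.5 of GRINGO, and is called the *AFG rewriting* below. They also observed that the remaining monotone sums can be removed by normalization (Bomanson and Janhunen 2013; Bomanson et al. 2014). Both steps preserve stable models at polynomial cost in size. Do they also preserve the number of loop formulas, and if not, can any rewriting do so?

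The question already matters for the running example of that paper, Generalized Subset Sum. The formula
$$\exists x_1\dots x_n\,\forall y_1\dots y_n\;(x_1+\dots+x_n+y_1+\dots+y_n\neq n)$$
over binary variables is false, and $n+1$ choices of $y$ suffice to show it. Accordingly, its natural encoding needs at most $n+1$ loop formulas. After the modular AFG rewriting, it needs at least $2^n$.

This paper determines how far aggregates can be simplified without such a loss. A rewriting is called modular if it replaces each rule by a program with private auxiliary atoms that is equivalent to the rule in every context. The results are as follows.

- The AFG rewriting, even in its refined form, can raise $\ell$ from $1$ to $2^n$ on programs with $O(n)$ rules and one aggregate (Theorem 1).
- There is a polynomial modular rewriting $\mathit{tr}$, for all seven aggregation functions, with $\ell(\mathit{tr}(\Pi))=\ell(\Pi)$ for every $\Pi$. Its only aggregates are monotone counts, even if the input weights are given in binary. No modular rewriting does better on any program (Theorem 2).
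- A fixed replacement for a rule, used $m$ times, either adds at most $O(m)$ loop formulas, or can raise their number from $1$ to $2^{\Omega(m)}$ (Theorem 3).
- Every normal aggregate-free replacement for a monotone rule is of the second kind if it has fewer rules than the naive expansion (Theorem 4). By a recent lower bound for the inner product function, every polynomial aggregate-free rewriting of counts uses a replacement of the second kind, even with unrestricted disjunction (Theorem 5).

The new rewriting is constructed in Sections 3.1 and 3.2, and analyzed in Section 3.3. Section 3.4 treats aggregate-free programs. Related work and conclusions follow, and proofs are given in the appendix.

## 2 Background

Syntax and semantics are those of Alviano et al. (2015), which follow Faber et al. (2011) and Ferraris (2011). A *propositional literal* is an atom, possibly $\bot$, preceded by zero or more negation symbols ${\sim}$. The aggregates used explicitly below are
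$$\mathrm{SUM}[w_1:l_1,\dots,w_n:l_n]\odot b\qquad\text{and}\qquad \mathrm{COUNT}[l_1,\dots,l_n]\odot b .$$
Brackets denote multisets, the $l_i$ are propositional literals, $b$ and the $w_i$ are integers in binary, and $\odot\in\{<,\le,\ge,>,=,\neq\}$. These aggregates compare the total weight, or the number, of the true literals with $b$. Similarly, AVG, MIN, and MAX apply to the weights of the true literals, and EVEN and ODD to their number.

A *rule* $r$ has the form $H(r)\leftarrow B(r)$. The head $H(r)$ is a set of atoms, read as a disjunction and written $\bot$ if empty. The body $B(r)$ is a conjunction of propositional literals and aggregates, and $B^+(r)$ is the set of its conjuncts that are atoms. A *program* $\Pi$ is a finite set of rules. It is *normal* if no head has more than one atom. Its atoms other than $\bot$ form the set $\mathit{At}(\Pi)$. When a program is rewritten, its atoms count as atoms of the result even if they no longer occur there.

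An interpretation $I$ is a set of atoms without $\bot$, and $\models$ is classical satisfaction. For a literal, body, or rule $\pi$, the expression $F(I,\pi)$ results from replacing each negated literal, also within aggregates, by its truth value in $I$. The *reduct* of $\Pi$ is
$$F(I,\Pi):=\{F(I,r)\mid r\in\Pi,\ I\models B(r)\}.$$
A model $I$ of $\Pi$ is *stable* if no $J\subset I$ satisfies $F(I,\Pi)$. We write $\Pi\equiv_X\Pi'$ if the two programs have equally many stable models, and the same intersections of stable models with $X$.

Let $I$ be a model of $\Pi$. A set $U$ of atoms is *unfounded* for $\Pi$ with respect to $I$ if $I\setminus U\models F(I,\Pi)$. It *refutes* $I$ if moreover $U\cap I\neq\emptyset$. If $\Pi$ is aggregate-free, $U$ is unfounded exactly when every $\rho\in\Pi$ satisfies
$$I\not\models B(\rho)\quad\text{or}\quad B^+(\rho)\cap U\neq\emptyset\quad\text{or}\quad H(\rho)\cap I\not\subseteq U. \tag{1}$$
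A model satisfies the loop formula of $U$ if and only if $U$ does not refute it (Lee 2005; Ferraris et al. 2006), and only this semantic description is needed here. As in those papers, $U$ can be any set of atoms. So $\ell(\Pi)$ is the least size of a family of sets such that each non-stable model $I\subseteq\mathit{At}(\Pi)$ is refuted by a member.

**Example 1.** The formula of Section 1 is encoded by the following program $\Gamma_n$, where $i\in[1..n]$:
$$x_i\leftarrow{\sim}{\sim}x_i\qquad y_i\leftarrow u\qquad \bot\leftarrow{\sim}u$$
$$u\leftarrow\mathrm{SUM}[1:x_1,\dots,1:x_n,1:y_1,\dots,1:y_n]\neq n$$
Its models are $I_S:=S\cup\{u,y_1,\dots,y_n\}$ for $S\subseteq\{x_1,\dots,x_n\}$. The set $\{u,y_1,\dots,y_k\}$ refutes every $I_S$ with $|S|=k$. Hence there is no stable model, and $\ell(\Gamma_n)\le n+1$. ■

Two programs are *strongly equivalent* if they have the same models, and the same unfounded sets with respect to each model. Exchanging strongly equivalent subprograms over the same atoms affects neither the stable models nor $\ell$.

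**Proposition 1** (Alviano et al. 2015, Section 3.1). *Every rule can be turned in polynomial time into a strongly equivalent rule, with the same head and no new atoms, whose aggregates are sums with operator $>$ or $\neq$.*

## 3 Compilation

Consider a sum $\mathrm{SUM}[w_1:p_1,\dots,w_n:p_n]>b$ over distinct atoms. The AFG rewriting replaces it by a fresh atom $\mathit{aux}$, and adds the rule
$$\mathit{aux}\leftarrow\mathrm{SUM}\big([w_i:p_i\mid w_i>0]\cup[-w_i:p_i^F\mid w_i<0]\big)>b-\textstyle\sum_{w_i<0}w_i .$$
For each atom $p$ of negative weight, it also adds
$$p^F\leftarrow{\sim}p\qquad p^F\leftarrow\mathit{aux}\qquad p\vee p^F\leftarrow{\sim}{\sim}\mathit{aux}. \tag{2}$$
For $\neq$, this is done twice with the same $\mathit{aux}$, the second time with all weights and the bound negated. The *refined* rewriting uses ${\sim}p$ in place of $p^F$ when $p$ is outside the strongly connected component of the aggregate. The underlying graph has arcs from head atoms to the atoms and aggregates of the body, and from a sum to its atoms of positive weight (non-zero weight for $\neq$).

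**Example 2.** In the unrefined rewriting of $\Gamma_n$, the atom $\mathit{aux}$ follows from more than $n$ of the $2n$ atoms $p\in\{x_i,y_i\mid i\in[1..n]\}$, and also from more than $n$ of the atoms $p^F$. Adding $\mathit{aux}$ and all $p^F$ to $I_S$ gives a non-stable model $I'_S$.

Suppose that $W$ refutes $I'_S$. Then $I'_S\setminus W$ lacks $\mathit{aux}$, since otherwise all of $I'_S$ is derived. So it has at most $n$ atoms of either kind. By (2), it contains exactly one of $p$ and $p^F$ for each $p$. It also contains $S$ and no other $x_i$. Therefore $x_i^F\in W$ if and only if $x_i\in S$, and $2^n$ different sets $W$ are required. ■

The refined rewriting escapes this example, because the $x_i$ are not recursive. It does not escape the following program $\Delta_n$, where again $i\in[1..n]$:
$$x_i\leftarrow{\sim}{\sim}x_i\qquad y_i\leftarrow{\sim}{\sim}y_i\wedge{\sim}z\qquad y_i\leftarrow u\wedge z\qquad u\leftarrow y_i\wedge z$$
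$$z\leftarrow{\sim}{\sim}z\qquad \bot\leftarrow{\sim}u\qquad \bot\leftarrow z\wedge{\sim}x_1$$
$$u\leftarrow\mathrm{SUM}[1:x_1,\dots,1:x_n,\,-1:y_1,\dots,-1:y_n,\ n+1:u]>0$$

**Theorem 1.** *For $n\ge1$, the refined and unrefined AFG rewritings of $\Delta_n$ yield the same program $\Delta'_n$. It holds that $\ell(\Delta_n)=1$ and $\ell(\Delta'_n)\ge2^n$.*

The cause is that $p^F$ has two meanings: $p$ is false in the candidate, or $p$ has been removed from the candidate. An unfounded set that contains $p^F$ applies only to candidates containing $p$, so it has to record part of the candidate. The rewriting below separates the two meanings. It is preceded by a step that removes large weights.

### 3.1 Mapping to sums with small weights

Splitting a rule into several rules, one for each way of satisfying its body, is unsound for non-monotone aggregates (Alviano et al. 2015, Example 4). The candidate and its subset may satisfy different cases, and then no rule of the reduct applies. Splitting is sound, however, if *any two* ways of satisfying the body belong to a common case.

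Such cases can be obtained from primes. A sum with operator $>$ is first written as a conjunction of sums with operator $\neq$. The case of a prime $q$ then requires all these disequalities to hold modulo $q$. Two ways of satisfying the body rule out only a few primes.

**Proposition 2.** *Every rule $r$ can be turned in polynomial time into a strongly equivalent program without new atoms, in which all heads are $H(r)$ and all aggregates are sums with operator $\neq$. The absolute values of their weights and bounds are polynomial in the size of $r$.*

### 3.2 Eliminating non-monotone aggregates

Let $r$ be a rule whose aggregates are sums with operator $>$ or $\neq$, and let $B_0$ be the conjunction of the remaining literals of its body. A *term* $t$ is a set of one or two propositional literals, read as a conjunction. Its truth value is written $[t]\in\{0,1\}$, and $t^+:=t\cap\mathit{At}(r)$.

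Each aggregate $A=\mathrm{SUM}[w_1:l_1,\dots,w_n:l_n]\odot b$ of $r$ is expressed by one inequality
$$\textstyle\sum_{(w:t)\in T_A}w\cdot[t]>b_A. \tag{3}$$
For $>$, take $T_A:=[w_i:\{l_i\}\mid i\in[1..n]]$ and $b_A:=b$. For $\neq$, expand $(\sum_i w_i[l_i]-b)^2>0$, which gives
$$T_A:=[w_iw_j:\{l_i,l_j\}\mid i,j\in[1..n]]\cup[-2bw_i:\{l_i\}\mid i\in[1..n]],\qquad b_A:=-b^2 .$$
Let $T_A^+$ and $T_A^-$ consist of the elements of positive and negative weight, and let $\nu_A:=\sum_{(w:t)\in T_A^-}(-w)$.

Every term $t$ of these inequalities is named by a fresh atom $a_t$, with the rules
$$a_t\leftarrow\textstyle\bigwedge t\qquad\qquad\bot\leftarrow a_t\wedge{\sim}l\quad(l\in t). \tag{4}$$
If $t=\{p\}$ with $p\in\mathit{At}(r)$, then $a_t$ is $p$ itself and these rules are tautologies. For every term $t$ occurring with a negative weight, and every $h\in H(r)$, there is a fresh atom $d_{t,h}$ with the rules
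$$d_{t,h}\leftarrow h\wedge{\sim}{\sim}a_t\qquad\bot\leftarrow d_{t,h}\wedge{\sim}h\qquad\bot\leftarrow d_{t,h}\wedge{\sim}a_t \tag{5}$$
$$p\vee d_{t,h}\leftarrow{\sim}{\sim}h\wedge{\sim}{\sim}a_t\qquad(p\in t^+). \tag{6}$$
Intuitively, $d_{t,h}$ says that $t$ is true in the candidate but has been dropped from its subset. Falsity in the candidate is expressed separately, by ${\sim}a_t$. As in the AFG rewriting, the new atoms are saturated (Eiter and Gottlob 1995), but saturation is now triggered by a head atom.

Each $A$ is turned into monotone sums of two kinds:
$$A^\circ:=\mathrm{SUM}\big([w:{\sim}{\sim}a_t\mid (w:t)\in T_A^+]\cup[-w:{\sim}a_t\mid(w:t)\in T_A^-]\big)>b_A+\nu_A$$
$$A^h:=\mathrm{SUM}\big([w:a_t\mid (w:t)\in T_A^+]\cup[-w:{\sim}a_t,\ -w:d_{t,h}\mid(w:t)\in T_A^-]\big)>b_A+\nu_A$$
The first evaluates $A$ in the candidate, and the second evaluates it in the subset. The program $\mathit{mon}(r)$ consists of (4)–(6) and the rules
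$$H(r)\leftarrow B_0\wedge\textstyle\bigwedge_A(A^\circ\wedge A^h)\qquad(h\in H(r)). \tag{7}$$
If $H(r)=\emptyset$, the single rule $\bot\leftarrow B_0\wedge\bigwedge_AA^\circ$ takes the place of (7).

No atom stands for a whole aggregate. Such atoms would force an unfounded set to record which aggregate of a body fails, and this may vary with the candidate. For a normal rule whose sums all have operator $>$, the size of $\mathit{mon}(r)$ is linear in that of $r$.

**Example 3.** The last rule of $\Delta_n$ is rewritten as follows, where $d_i$ abbreviates $d_{\{y_i\},u}$, and indexed elements and rules are present for all $i\in[1..n]$:
$$u\leftarrow\mathrm{SUM}[1:{\sim}{\sim}x_i,\,1:{\sim}y_i,\,n+1:{\sim}{\sim}u]>n\ \wedge\ \mathrm{SUM}[1:x_i,\,1:{\sim}y_i,\,1:d_i,\,n+1:u]>n$$
$$d_i\leftarrow u\wedge{\sim}{\sim}y_i\qquad y_i\vee d_i\leftarrow{\sim}{\sim}u\wedge{\sim}{\sim}y_i\qquad\bot\leftarrow d_i\wedge{\sim}u\qquad\bot\leftarrow d_i\wedge{\sim}y_i$$
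The single set $\{u,d_1,\dots,d_n\}$ refutes all non-stable models of the resulting program. ■

For an arbitrary rule $r$, the program $\mathit{tr}(r)$ is obtained in three steps:

1. Apply Proposition 2.
2. Apply $\mathit{mon}$ to each resulting rule, with separate fresh atoms.
3. Turn each sum into a count, by replacing each element $w:l$ with $w$ copies of $l$.

Finally, $\mathit{tr}(\Pi):=\bigcup_{r\in\Pi}\mathit{tr}(r)$, again with separate fresh atoms.

### 3.3 Properties

Comparing $\mathit{tr}$ with other rewritings requires a general notion. Let $R$ be a program and $X:=\mathit{At}(R)$. A program $P$ is a *replacement* for $R$ if $\Pi\cup R\equiv_X\Pi\cup P$ for every aggregate-free $\Pi$ with $\mathit{At}(\Pi)\subseteq X$. A rule $r$ is identified with $\{r\}$. The unrefined AFG rewriting of a rule is a replacement, and so are the usual normalizations.

The atoms of $P$ outside $X$ are *hidden*. The *visible part* of a set is its intersection with $X$. Models of $R$ and $P$ are taken within their respective sets of atoms. A model $I'$ of $P$ is *canonical* if no $J'\subset I'$ with the same visible part satisfies $F(I',P)$.

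**Lemma 1.** *A program $P$ is a replacement for $R$ if and only if the following conditions hold.*

- *(R1) Taking visible parts is a bijection from the canonical models of $P$ to the models of $R$. Its inverse is denoted by $\mathit{ext}$.*
- *(R2) For each model $I$ of $R$, the subsets of $I$ satisfying $F(I,R)$ are exactly the visible parts of the subsets of $\mathit{ext}(I)$ satisfying $F(\mathit{ext}(I),P)$.*

By (R2), each unfounded set of $R$ extends to one of $P$, but the extension may depend on $I$. Call $P$ *uniform* if this dependence can be avoided. That is, every $U\subseteq X$ is the visible part of a set $U'$ such that, for all models $I$ of $R$, if $U$ is unfounded with respect to $I$, then $U'$ is unfounded with respect to $\mathit{ext}(I)$.

A *modular rewriting* of $\Pi=\{r_1,\dots,r_k\}$ is a program $P_1\cup\dots\cup P_k$, where $P_i$ is a replacement for $r_i$ whose hidden atoms occur neither in $\Pi$ nor in another $P_j$.

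**Proposition 3.** *Let $\Pi'=P_1\cup\dots\cup P_k$ be a modular rewriting of $\Pi$.*

1. *$\Pi'$ is a replacement for $\Pi$, with $\mathit{ext}(I)=\bigcup_i\mathit{ext}_i(I\cap\mathit{At}(r_i))$. In particular, $\Pi\equiv_{\mathit{At}(\Pi)}\Pi'$. If all $P_i$ are uniform, so is $\Pi'$. If all $P_i$ have only canonical models, so has $\Pi'$.*
2. *If $W$ refutes $\mathit{ext}(I)$, then $W\cap\mathit{At}(\Pi)$ refutes $I$. Moreover, $\ell(\Pi')\ge\ell(\Pi)$.*
3. *If all $P_i$ are uniform, then $\ell(\Pi')\le\ell(\Pi)+\sum_i2^{k_i}$. Here $k_i$ is the number of hidden atoms of $P_i$, and the sum ranges over those $P_i$ that have a non-canonical model.*

**Lemma 2.** *For every rule $r$ as in Section 3.2, $\mathit{mon}(r)$ is a uniform replacement for $r$, and all its models are canonical.*

The main positive result follows. By Proposition 3(2), it is optimal among modular rewritings on each individual program.

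**Theorem 2.** *For every program $\Pi$, the program $\mathit{tr}(\Pi)$ is a modular rewriting of $\Pi$ and is computable in polynomial time. All its aggregates have the form $\mathrm{COUNT}[l_1,\dots,l_n]>b$, and each of its heads is a head of $\Pi$ or has at most two atoms. It holds that*
$$\Pi\equiv_{\mathit{At}(\Pi)}\mathit{tr}(\Pi)\qquad\text{and}\qquad\ell(\mathit{tr}(\Pi))=\ell(\Pi).$$

Uniformity may seem more than is needed, since a polynomial loss would be acceptable. However, any failure of uniformity can be amplified.

An *obstruction* for a replacement $P$ of a rule $r$ consists of a set $U\subseteq\mathit{At}(r)$ and a nonempty family $\mathcal I$ of models of $r$, such that:

- $U$ is unfounded for $r$ with respect to each $I\in\mathcal I$;
- no $U'$ with visible part $U$ is unfounded for $P$ with respect to all $\mathit{ext}(I)$, $I\in\mathcal I$.

Its *size* is $|\mathcal I|$. By definition, $P$ is uniform if and only if it has no obstruction.

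**Theorem 3.** *Let $P$ be a replacement for a rule $r$, with $k$ hidden atoms, and let $m\ge1$. Consider programs $\Pi$ consisting of $m$ renamed copies of $r$ and further aggregate-free rules. Let $\Pi'$ result from replacing those copies by copies of $P$ with fresh hidden atoms.*

1. *If $P$ is uniform, then $\ell(\Pi')\le\ell(\Pi)+2^km$ for every such $\Pi$.*
2. *If $P$ has an obstruction of size $N$, then some such $\Pi$ has $\ell(\Pi)=1$ and $\ell(\Pi')\ge\exp(m/N)$. Its further rules are normal and contain $O(m\cdot|\mathit{At}(r)|)$ literals in total.*

### 3.4 Eliminating all aggregates

Let $A$ be an aggregate without negated literals that is monotone, meaning that supersets of its models are models. Let $h$ be an atom not occurring in $A$. The *naive expansion* of $h\leftarrow A$ has one rule $h\leftarrow\bigwedge T$ for each minimal model $T$ of $A$. It is strongly equivalent to $h\leftarrow A$, and hence a uniform replacement. No normal aggregate-free replacement with fewer rules is uniform, however many hidden atoms it uses.

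**Theorem 4.** *Let $A$ and $h$ be as above, and let $A$ have $\mu$ minimal models. Every aggregate-free replacement $P$ for $h\leftarrow A$ with*
$$\sum_{\rho\in P}\binom{|H(\rho)|}{\lfloor|H(\rho)|/2\rfloor}<\mu$$
*has an obstruction of size at most $|P|$. For normal $P$, the hypothesis is $|P|<\mu$.*

**Example 4.** For $1\le k\le n$, let $r_{n,k}$ be the rule $h\leftarrow\mathrm{COUNT}[p_1,\dots,p_n]\ge k$, so that $\mu=\binom nk$. Take any normalization with $s<\binom nk$ rules, such as a counter or a sorting network for $k=\lfloor n/2\rfloor$ and large $n$. By Theorems 3 and 4, there is a normal program with $m$ such aggregates that needs one loop formula before normalization, and at least $\exp(m/s)$ afterwards. For $k=\lfloor n/2\rfloor$ and large $n$, the same applies to disjunctive aggregate-free replacements with $s=2^{o(n)}$ rules and heads of $o(n)$ atoms. ■

For long heads, the hypothesis of Theorem 4 may fail. This case is covered by a result in communication complexity, which is used nowhere else in the paper. A *rectangle* is a predicate $\alpha(x)\wedge\beta(y)$ on pairs of subsets of $[1..n]$, where $\alpha$ and $\beta$ are arbitrary.

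**Proposition 4** (arXiv:2612.21418). *The predicate "$|x\cap y|$ is odd" is not in $\mathsf{PH}^{\mathrm{cc}}$. That is, it has no constant-depth AND/OR formulas of unbounded fan-in and size $2^{(\log n)^{O(1)}}$ over rectangles and their complements.*

**Theorem 5** (using Proposition 4). *For all $1\le k\le n$, let $P_{n,k}$ be an aggregate-free replacement for $r_{n,k}$, with arbitrary heads and of size polynomial in $n$. Then some $P_{n,k}$ is not uniform. Consequently, there are normal programs $\Pi_m$ with $O(m)$ literal occurrences, whose only aggregates are monotone counts, such that $\ell(\Pi_m)=1$, while substituting these replacements yields programs that need $2^{\Omega(m)}$ loop formulas.*

The constants in Theorem 5 depend on the family of replacements.

## 4 Related work

The closest work is that of Alviano et al. (2015). The mapping to sums is theirs, as is the idea of trading negative weights for saturated auxiliary atoms. They prove that size and stable models are preserved, and do not consider the number of loop formulas. The normalizations of Bomanson and Janhunen (2013) and Bomanson et al. (2014) aim at small size, and Theorem 4 identifies a price of that goal. Alviano et al. (2025) check stability directly in the presence of recursive aggregates. Their subject is how to carry out a check, whereas the subject here is how many different outcomes of checks are needed.

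Loop formulas were introduced by Lin and Zhao (2004) and related to unfounded sets by Lee (2005). For aggregates and more general formulas, see Faber (2005), Liu and Truszczyński (2006), and Ferraris et al. (2006). Lifschitz and Razborov (2006) showed, under a complexity assumption, that some programs have no short equivalent propositional formula over their own atoms. The hard programs above differ from theirs: they need a single loop formula, and the rewriting creates the need for the others.

Exponential effects of program transformations on search are known from Anger et al. (2006) and Järvisalo and Oikarinen (2008), where the measure is the size of search trees or tableaux. Translations based on level rankings (Janhunen 2006, 2023) avoid loop formulas for normal programs, also with monotone or convex aggregates. They share auxiliary symbols among the rules of a component, so they are not modular in the present sense.

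Several tools are borrowed. Lemma 1 is a variant of the characterization of visible strong equivalence by Bomanson et al. (2020), proved with the contexts of Lifschitz et al. (2001). The decomposition of a threshold into exact thresholds in Proposition 2 is due to Hansen and Podolskii (2010). Reduction modulo small primes and squaring are standard in threshold circuit complexity. Theorem 4 uses a fooling-set argument, and the product construction of Theorem 3 is in the spirit of the fractional covers of Karchmer et al. (1995). The class $\mathsf{PH}^{\mathrm{cc}}$ was defined by Babai et al. (1986).

## 5 Conclusion

A polynomial, faithful, and modular rewriting of aggregates can increase the number of required loop formulas exponentially, and the AFG rewriting does. Non-monotonicity, disequalities, and weights can all be removed without adding a single loop formula. Monotone counts cannot be removed by a polynomial modular rewriting without an exponential loss on some programs. For long heads, this last statement rests on Proposition 4.

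The measure $\ell$ counts unfounded sets and is not a running time. The lower bounds hold however a solver chooses its sets. To attain the upper bound, a solver has to choose them well and record their whole loop formulas, rather than single clauses implied by them. The practical effect of the new rewriting has not been measured.

## Appendix A Proofs

**Proof of Theorem 1.** The aggregate has an arc to $u$ and back, and $u$ has an arc to each $y_i$ and back. So all atoms of negative weight lie in the component of the aggregate, and the two rewritings coincide.

Let $I$ be a model of $\Delta_n$. It contains $u$, and hence satisfies the aggregate. Let $J\subseteq I$ satisfy the reduct, so that $J$ agrees with $I$ on $z$ and on all $x_i$.

- If $z\notin I$, then $J$ also agrees with $I$ on all $y_i$. So $J=I$ or $J=I\setminus\{u\}$.
- If $z\in I$, then $x_1\in J$. The atom $u$ is derived by $u\leftarrow y_i\wedge z$ if some $y_i$ is in $J$, and by the aggregate otherwise. All $y_i$ follow, so $J=I$.

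Thus $\{u\}$ refutes every non-stable model. The model $\{u\}$ is not stable, so $\ell(\Delta_n)=1$.

In place of the last rule of $\Delta_n$, the program $\Delta'_n$ contains $u\leftarrow\mathit{aux}$, the rules (2) for each $y_i$, and
$$\mathit{aux}\leftarrow\mathrm{SUM}[1:x_1,\dots,1:x_n,\,1:y_1^F,\dots,1:y_n^F,\,n+1:u]>n.$$
For $K\subseteq[1..n]$, let
$$J_K:=\{x_i,y_i\mid i\in K\}\cup\{y_i^F\mid i\notin K\},\qquad I_K:=J_K\cup\{u,\mathit{aux},y_1^F,\dots,y_n^F\}.$$
Then $I_K$ is a model of $\Delta'_n$. It is not stable, because the sum has value $n$ in $J_K$, so that $J_K$ satisfies the reduct.

Suppose that $W$ refutes $I_K$. All atoms of $J_K$ are facts of the reduct, so $J_K\subseteq I_K\setminus W$. Moreover $\mathit{aux}\in W$, since otherwise all of $I_K$ is derived. Hence the sum has value at most $n$ in $I_K\setminus W$, and $y_i^F\in W$ holds exactly for $i\in K$. Different sets $K$ therefore need different sets $W$. ∎

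**Proof of Proposition 2.** By Proposition 1, assume that all aggregates are sums with operator $>$ or $\neq$. An *evaluation* assigns $0$ or $1$ to each propositional literal. For $J\subseteq I$, both $I\models B(r)$ and $J\models F(I,B(r))$ say that $B(r)$ holds under a certain evaluation. So bodies that agree under all evaluations give strongly equivalent rules.

*Removing $>$.* Let $\lambda_i$ be the value of $l_i$, and let $\lambda_0:=1$. The aggregate $\mathrm{SUM}[w_1:l_1,\dots,w_n:l_n]>b$ is false if and only if $\sum_{i=0}^nc_i\lambda_i\ge0$, where $c_0:=b$ and $c_i:=-w_i$. Let $k\ge0$ be least such that $2^k>\max_i|c_i|$, and put
$$L_j:=\textstyle\sum_{i=0}^n\lfloor c_i/2^j\rfloor\lambda_i\qquad(j\in[0..k]).$$
Then $L_k\le0$, and $2L_{j+1}\le L_j\le2L_{j+1}+n+1$ for $j<k$.

If some $L_j$ is non-negative, so is $L_0$. Conversely, let $L_0\ge0$, and take the largest $j$ with $L_j\ge0$. Either $j=k$ and $L_j=0$, or $L_{j+1}\le-1$ and $L_j\le n-1$. The aggregate is thus equivalent to the conjunction of $L_j\neq v$ over $j\in[0..k]$ and $v\in[0..n]$. These are polynomially many sums with operator $\neq$.

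*Reducing weights.* The body now has the form $B_0\wedge\bigwedge_{i=1}^g(M_i\neq0)$, where the $M_i$ are integer affine forms in at most $n$ literal values each. Choose a polynomially bounded $K$ such that always $|M_i|<2^K$.

For a prime $q$, let $M_i^q$ result from reducing all coefficients, including the constant one, modulo $q$ into $[0..q-1]$. Its value lies in $[0..(n+1)(q-1)]$. So $q$ does not divide $M_i$ if and only if $M_i^q\neq vq$ for all $v\in[0..n]$. For each of the first $2gK+1$ primes $q$, the output contains the rule
$$r_q:\qquad H(r)\leftarrow B_0\wedge\textstyle\bigwedge_{i\in[1..g],\,v\in[0..n]}(M_i^q\neq vq).$$
These primes are polynomially bounded, which gives the claims on time, weights, and bounds.

Under every evaluation, $B(r_q)$ implies $B(r)$. Suppose that $B(r)$ holds under two evaluations, possibly equal. The $2g$ resulting values of the $M_i$ are non-zero, and together they have at most $2gK$ prime divisors. So some $B(r_q)$ holds under both evaluations.

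It follows that $I$ violates $r$ if and only if it violates some $r_q$. Likewise, $J\subseteq I$ violates $F(I,\{r\})$ if and only if it violates some $F(I,\{r_q\})$. This is strong equivalence. ∎

**Proof of Lemma 1.** Let $\mathit{At}(\Pi)\subseteq X$. Since $\Pi$ contains no hidden atom, every stable model of $\Pi\cup P$ is a canonical model of $P$.

($\Leftarrow$) By (R1), every stable model of $\Pi\cup P$ is $\mathit{ext}(I)$ for a model $I$ of $\Pi\cup R$. For each such $I$, the set $\mathit{ext}(I)$ is a model of $\Pi\cup P$. By (R2) and canonicity, a proper subset of $\mathit{ext}(I)$ satisfies the reduct of $\Pi\cup P$ if and only if a proper subset of $I$ satisfies the reduct of $\Pi\cup R$. So $\mathit{ext}$ is a bijection between the stable models.

($\Rightarrow$) For $J\subseteq I\subseteq X$, let $\Pi_{J,I}$ consist of
$$\bot\leftarrow{\sim}p\ \ (p\in I),\qquad\bot\leftarrow p\ \ (p\in X\setminus I),\qquad p\leftarrow\ \ (p\in J),\qquad p\leftarrow q\ \ (p,q\in I\setminus J).$$
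Its only model within $X$ is $I$, and the subsets of $I$ satisfying its reduct are $J$ and $I$.

The stable models of $\Pi_{I,I}\cup P$ are the canonical models of $P$ with visible part $I$. The program $\Pi_{I,I}\cup R$ has one stable model if $I\models R$, and none otherwise. This gives (R1).

Now let $I\models R$ and $J\subset I$. Then $\Pi_{J,I}\cup R$ has a stable model if and only if $J\not\models F(I,R)$. The only possible stable model of $\Pi_{J,I}\cup P$ is $\mathit{ext}(I)$. It is stable if and only if none of its subsets with visible part $J$ satisfies $F(\mathit{ext}(I),P)$. This gives (R2) for $J\subset I$. The case $J=I$ holds because every model satisfies its own reduct. ∎

**Proof of Proposition 3.** Write $X_i:=\mathit{At}(r_i)$.

1\. Let $I'$ be a model of $\Pi'$. If its restriction to the atoms of each $P_i$ is canonical, then so is $I'$. If the restriction to some $P_i$ is not canonical, then a set of hidden atoms of $P_i$ refutes $I'$, because these atoms occur nowhere else. In that case $I'$ is not canonical. This yields (R1), the formula for $\mathit{ext}$, and the claim on canonical models.

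For (R2), a subset of $\mathit{ext}(I)$ satisfies the reduct of $\Pi'$ if and only if its restrictions satisfy the reducts of the $P_i$. Given $J\subseteq I$, witnesses for the sets $J\cap X_i$ can be united, as their hidden atoms are disjoint. So (R2) for $\Pi'$ follows from (R2) for the $P_i$.

For uniformity, let $U\subseteq\mathit{At}(\Pi)$. Let $U'_i\subseteq\mathit{At}(P_i)$ be the set provided for $U\cap X_i$ by the uniformity of $P_i$. Then $U':=\bigcup_iU'_i$ has visible part $U$ and restricts to $U'_i$ on each $P_i$, so it is as required.

2\. If $W$ refutes $\mathit{ext}(I)$, then $I\setminus W\models F(I,\Pi)$ by (R2), and $I\setminus W\neq I$ by canonicity. For every non-stable model $I$, the model $\mathit{ext}(I)$ is not stable. So any family refuting all non-stable models of $\Pi'$ restricts to such a family for $\Pi$.

3\. Take a family of $\ell(\Pi)$ sets $U$ refuting all non-stable models of $\Pi$. The corresponding sets $U'$ refute all non-stable canonical models of $\Pi'$. As shown in part 1, every non-canonical model is refuted by a set of hidden atoms of a single $P_i$ that has a non-canonical model. ∎

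**Proof of Lemma 2.** Let $X:=\mathit{At}(r)$. For $I\subseteq X$, define
$$\mathit{ext}(I):=I\cup\{a_t\mid I\models t\}\cup\{d_{t,h}\mid I\models t,\ h\in I\}.$$
For $J\subseteq I$, let $[t]_J$ be $1$ if $I\models t$ and $t^+\subseteq J$, and $0$ otherwise. This is the truth value of $F(I,t)$ in $J$. Put
$$\sigma_A(J):=\sum_{(w:t)\in T_A^+}w\,[t]_J+\sum_{(w:t)\in T_A^-}(-w)(1-[t]_J).$$
By (3), $J\models F(I,A)$ holds if and only if $\sigma_A(J)>b_A+\nu_A$.

*Models.* The only model of (4)–(6) with visible part $I$ is $\mathit{ext}(I)$. In $\mathit{ext}(I)$, the sum of $A^\circ$ has value $\sigma_A(I)$, and the sum of $A^h$ has at least this value. So each body in (7) is true in $\mathit{ext}(I)$ exactly when $I\models B(r)$, also for $H(r)=\emptyset$. The models of $\mathit{mon}(r)$ are therefore the sets $\mathit{ext}(I)$ with $I\models r$.

Fix such an $I$. Up to true conjuncts, the reduct of $\mathit{mon}(r)$ with respect to $\mathit{ext}(I)$ consists of:

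- (a) $a_t\leftarrow\bigwedge t^+$, if $I\models t$;
- (b) $d_{t,h}\leftarrow h$, if $I\models t$ and $h\in I$;
- (c) $p\vee d_{t,h}\leftarrow$, if $I\models t$, $h\in I$, and $p\in t^+$;
- (d) the reducts of the rules (7), if $I\models B(r)$.

By (a) and (b), all hidden atoms of $\mathit{ext}(I)$ follow from $I$. Hence all models are canonical, and (R1) holds.

*Visible parts satisfy the original reduct.* Let $J'\subseteq\mathit{ext}(I)$ satisfy (a)–(d), and let $J:=J'\cap X$. Assume $I\models B(r)$ and $J\models F(I,B(r))$. It has to be shown that $H(r)\cap J\neq\emptyset$. Since $I\models r$, there is some $h\in H(r)\cap I$.

If $[t]_J=1$, then $a_t\in J'$ by (a). Now let $t$ occur with negative weight, and let $[t]_J=0$. Either $I\not\models t$, and ${\sim}a_t$ is true in the reduct. Or $I\models t$ and some $p\in t^+$ is missing from $J$, and then $d_{t,h}\in J'$ by (c).

So for every $A$, the reduced sum of $A^h$ has value at least $\sigma_A(J)>b_A+\nu_A$ in $J'$. The reducts of $B_0$ and of each $A^\circ$ are true as well. Rule (d) for $h$ gives $H(r)\cap J\neq\emptyset$.

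*Unfounded sets extend uniformly.* For $U\subseteq X$, define, independently of $I$,
$$U':=U\cup\{a_t\mid t^+\cap U\neq\emptyset\}\cup\{d_{t,h}\mid h\in U,\ t^+\cap U=\emptyset\}.$$
Its visible part is $U$. Suppose that $J:=I\setminus U$ satisfies $F(I,\{r\})$, and let $J':=\mathit{ext}(I)\setminus U'$.

We have $a_t\in J'$ if and only if $[t]_J=1$, so (a) holds. If $h\in J$, then $h\notin U$ and $d_{t,h}\notin U'$, so (b) holds. If $d_{t,h}\in\mathit{ext}(I)\cap U'$, then $t^+\subseteq I\setminus U$, so (c) holds.

For (d), assume $I\models B(r)$ and $H(r)\cap J=\emptyset$. Then $J\not\models F(I,B(r))$. If $J\not\models F(I,B_0)$, all bodies in (d) are false in $J'$. Otherwise $\sigma_A(J)\le b_A+\nu_A$ for some $A$. Consider any $h\in H(r)$.

If $d_{t,h}\in J'$, then $I\models t$ and $h\in I$. As $h\notin J$, it follows that $h\in U$. As $d_{t,h}\notin U'$, it then follows that $t^+\cap U\neq\emptyset$, so $[t]_J=0$. If ${\sim}a_t$ is true in the reduct, then $I\not\models t$, and again $[t]_J=0$. Thus at most one of ${\sim}a_t$ and $d_{t,h}$ contributes, and only when $[t]_J=0$.

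The reduced sum of $A^h$ therefore has value at most $\sigma_A(J)$ in $J'$, and the body of rule (d) for $h$ is false. So $J'$ satisfies the reduct.

This proves uniformity. Taking $U:=I\setminus J$ also proves the remaining inclusion of (R2), and Lemma 1 applies. ∎

**Proof of Theorem 2.** Let $r\in\Pi$, and let $R$ be the program given by Proposition 2. By Lemma 2 and Proposition 3(1), $\bigcup_{\rho\in R}\mathit{mon}(\rho)$ is a uniform replacement for $R$ with only canonical models. Since $R$ and $r$ are strongly equivalent, it is such a replacement for $r$.

All its weights are positive and polynomially bounded. Hence the passage to counts takes polynomial time, and it preserves the value of every aggregate under every evaluation. So $\mathit{tr}(r)$ is a uniform replacement for $r$ with only canonical models. The form of its heads is visible in (4)–(7). Proposition 3 gives the remaining claims, the sum in its third part being empty. ∎

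**Proof of Theorem 3.** Every rule is a uniform replacement for itself, with only canonical models. So part 1 follows from Proposition 3(3).

For part 2, take copies $r_1,\dots,r_m$ of $r$ over disjoint sets $X_1,\dots,X_m$. Let $P_i$ and $(U_i,\mathcal I_i)$ be the corresponding copies of $P$ and of the obstruction. With a fresh atom $g$, let $\Pi$ consist of the $r_i$, the constraint $\bot\leftarrow{\sim}g$, and the rules
$$p\leftarrow{\sim}{\sim}p\quad(p\in X_i\setminus U_i),\qquad\qquad p\leftarrow g\wedge{\sim}{\sim}p\quad\text{and}\quad g\leftarrow p\quad(p\in U_i).$$
Put $U^*:=\{g\}\cup\bigcup_iU_i$.

Let $I$ be a model of $\Pi$, and let $J\subseteq I$ satisfy the reduct. Then $I\setminus U^*\subseteq J$. If $g\in J$, then $J=I$. If $g\notin J$, then $J\cap U^*=\emptyset$. Hence
$$J=I\quad\text{or}\quad J=I\setminus U^*, \tag{8}$$
and $U^*$ refutes every non-stable model.

Each of the $N^m$ tuples $(I_1,\dots,I_m)\in\prod_i\mathcal I_i$ gives a model $I:=\{g\}\cup\bigcup_iI_i$ that is refuted by $U^*$. So $\ell(\Pi)=1$, and $\mathit{ext}(I)$ is a non-stable model of $\Pi'$.

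Fix a set $W$. Let $W_i$ consist of $U_i$ and the hidden atoms of $P_i$ that belong to $W$. By the definition of an obstruction, there is $I_i^*\in\mathcal I_i$ such that $W_i$ is not unfounded for $P_i$ with respect to $\mathit{ext}_i(I_i^*)$.

Suppose that $W$ refutes the model $\mathit{ext}(I)$ of some tuple. By Proposition 3(2) and (8), $I\setminus W=I\setminus U^*$. Hence $\mathit{ext}_i(I_i)\setminus W_i=\mathit{ext}_i(I_i)\setminus W$, and this set satisfies the reduct of $P_i$. It follows that $I_i\neq I_i^*$ for every $i$.

One set thus refutes at most $(N-1)^m$ of the $N^m$ models. In particular $N\ge2$, and
$$\ell(\Pi')\ge\Big(\frac N{N-1}\Big)^m\ge\exp(m/N).\qquad∎$$

**Proof of Theorem 4.** Let $r$ be $h\leftarrow A$. For each minimal model $T$ of $A$, the set $I_T:=T\cup\{h\}$ is a model of $r$. For $\rho\in P$, call $T$ *active* for $\rho$ if $\mathit{ext}(I_T)\models B(\rho)$, and put $K_\rho(T):=H(\rho)\cap\mathit{ext}(I_T)$. Say that $T$ *owns* $\rho$ if it is active for $\rho$ and no other active $T'$ has $K_\rho(T')\subseteq K_\rho(T)$.

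Different owners of $\rho$ have incomparable sets $K_\rho(T)\subseteq H(\rho)$. By Sperner's theorem, $\rho$ has at most $\binom{|H(\rho)|}{\lfloor|H(\rho)|/2\rfloor}$ owners. By the hypothesis, some minimal model $T$ owns no rule.

For each $\rho$ for which $T$ is active, choose an active $T_\rho\neq T$ with $K_\rho(T_\rho)\subseteq K_\rho(T)$. Let $\mathcal I$ consist of the models $I_{T_\rho}$, so that $|\mathcal I|\le|P|$, and let $U:=\mathit{At}(r)\setminus T$. The set $I_{T_\rho}\setminus U=T_\rho\cap T$ is a proper subset of $T$, and so does not satisfy $A$. Thus $U$ is unfounded with respect to each member of $\mathcal I$.

Let $U'$ have visible part $U$. The visible part of $\mathit{ext}(I_T)\setminus U'$ is $T$, which violates $F(I_T,\{r\})$. By (R2), condition (1) fails for $\mathit{ext}(I_T)$, $U'$, and some $\rho\in P$. That is, $T$ is active for $\rho$, $B^+(\rho)\cap U'=\emptyset$, and $K_\rho(T)\subseteq U'$. In particular, $\mathcal I$ is nonempty.

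Since $T_\rho$ is active and $K_\rho(T_\rho)\subseteq U'$, condition (1) also fails for $\mathit{ext}(I_{T_\rho})$. So $(U,\mathcal I)$ is an obstruction. ∎

**Proof of Theorem 5.** Suppose that all $P_{n,k}$ are uniform. For $x,y\subseteq[1..n]$, let
$$I_x:=\{h\}\cup\{p_i\mid i\in x\},\qquad U_y:=\{h\}\cup\{p_i\mid i\notin y\}.$$
Then $I_x$ is a model of $r_{n,k}$, and $U_y$ is unfounded with respect to $I_x$ if and only if $|x\cap y|<k$.

Let $U'_y$ be the set provided for $U_y$ by uniformity. By uniformity in one direction and (R2) in the other, $|x\cap y|<k$ holds if and only if $U'_y$ is unfounded for $P_{n,k}$ with respect to $\mathit{ext}(I_x)$. By (1), this is the condition
$$f_k(x,y):=\bigwedge_{\rho\in P_{n,k}}\Big(\mathit{ext}(I_x)\not\models B(\rho)\ \vee\ B^+(\rho)\cap U'_y\neq\emptyset\ \vee\bigvee_{q\in H(\rho)}\big(q\in\mathit{ext}(I_x)\wedge q\notin U'_y\big)\Big).$$
The set $\mathit{ext}(I_x)$ depends only on $x$, and $U'_y$ only on $y$. So $f_k$ is a conjunction of disjunctions of rectangles, of polynomial size.

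Let $f_{n+1}$ be constantly true. Then $|x\cap y|$ is odd if and only if $\neg f_k\wedge f_{k+1}$ holds for some odd $k\le n$. Moving negations to the leaves gives a formula of constant depth and polynomial size over rectangles and their complements. This contradicts Proposition 4.

Hence some $P_{n,k}$ has an obstruction. Fixing this pair $n,k$ and applying Theorem 3(2) gives the programs $\Pi_m$. ∎
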